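\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Time-integrated Optimal Transport: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-integrated Optimal Transport (TiOT), due to Nguyen, Chu and Toh, compares two time series by maximizing a Wasserstein distance over the weight that balances features against time. Its entropic version is solved by alternating two Sinkhorn updates with a projected gradient step, and the objective converges at the rate $O(1/k)$. In this work, we give a short proof of that rate. It compares each iteration with one trial point, and it needs only convexity, Hoeffding's lemma and the standard bound on a Sinkhorn potential. The resulting estimate implies the original one at every iteration, allows larger stepsizes, and does not depend on the lengths of the series. We also give brief proofs that TiOT is a metric and that it is the limit of its entropic version.
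\end{abstract}

\section{Introduction}
\label{sec:intro}
Entropic regularization makes optimal transport (OT) solvable by the Sinkhorn algorithm \cite{Cuturi}, which minimizes a dual objective over two potentials in turn. When the cost depends on a parameter that must also be optimized, it is natural to follow the two Sinkhorn updates by a gradient step in that parameter. Such hybrid methods are used in cost learning \cite{SISTA}, equitable transport \cite{Scetbon,HML} and martingale transport \cite{BLS}.

Nguyen, Chu and Toh \cite{NCT} apply this idea to time series. They define the TiOT distance, prove that it is a metric, approximate it by an entropic problem (eTiOT), and show that a hybrid block coordinate descent method (HBCD) solves eTiOT at the rate $O(1/k)$. We take this last result, \cite[Theorem~3.6]{NCT}, as the main theorem, since all four lemmas and five of the appendices of that paper lead up to it. Its proof first establishes sufficient descent in each block, obtains convergence from \cite{RHL}, and deduces that there is a minimizer with explicit bounds. It then controls the optimality gap by three differences of gradients and solves a quadratic recursion by means of \cite{HWRL}.

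\paragraph{Our contributions}
We replace this chain by a direct argument.
\begin{enumerate}[label={-}]
\item We compare the next iterate with a trial point moved a fraction $\theta$ towards the optimum. For the gaps $\delta_k$, this gives $\delta_{k+1}\le(1-\theta)\delta_k+M\theta^2$, which telescopes. No blockwise sufficient descent estimate, difference of gradients or general convergence theorem is needed. The existence of a minimizer and the convergence of the iterates come out as consequences.

\item The bound holds for larger stepsizes than in \cite{NCT}, with a smaller constant (Theorem~\ref{thm:rate}). It contains \cite[Theorems~3.4 and~3.6]{NCT} at full strength (Corollary~\ref{cor:original}).

\item We also shorten the proofs of the metric property and of the entropic limit, \cite[Theorems~2.3 and~2.9]{NCT}. These two arguments use standard ideas, and we claim no new method for them.
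\end{enumerate}

The closest analysis we know is that of Huang, Ma and Lai \cite[Lemmas~4--10]{HML}, who treat the same three-block scheme for the equitable transport objective. They already use the smoothness of the logarithmic dual and obtain a constant polynomial in $1/\eps$, so that feature of our bound is not a new phenomenon. Their proof uses Pinsker's inequality for descent, transfers a gradient between two partial iterates, bounds the gap by two residuals, and solves a quadratic recursion. Analyses with two exact blocks \cite{DGK,Peyre} also pass through residuals and a quadratic recursion. Our proof has none of these steps. Linear rates for related hybrid methods are proved in \cite{SISTA,BLS} under nondegeneracy assumptions, which we do not make.

The ingredients of our argument are classical. Testing a step against the segment towards an optimum appears in Nesterov's analysis of the composite gradient method \cite{Nesterov}, and the resulting recursion is that of the Frank--Wolfe method \cite{Jaggi}. Beck and Tetruashvili \cite{BT} analyze exact block minimization by comparing it with an inexact step. Our contribution is to combine these ideas so that one comparison handles all three blocks. For the metric part, maxima of Wasserstein distances over projections or over feature weights were studied in \cite{PC,FROT}.

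\paragraph{Structure of the paper}
Section~\ref{sec:tiot} treats the metric and its entropic approximation. Section~\ref{sec:bcd}, which uses only the definitions of Section~\ref{sec:tiot}, proves the rate. Section~\ref{sec:conclusions} concludes, and the appendices prove two elementary lemmas.

\paragraph{Notation}
Fix $p\in[1,\infty)$. Points of $\R^{d+1}$ are written $(x,t)$, where $t$ is time. The set $P_p(\R^{d+1})$ consists of the probability measures with finite $p$-th moment, $\Pi(\alpha,\beta)$ is the set of couplings of $\alpha$ and $\beta$, and $\W_p$ is the $p$-Wasserstein distance for the $\ell^p$ norm. We write $\one$ for a vector of ones and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix.

\section{Time-integrated Optimal Transport}
\label{sec:tiot}
We begin with the definition from \cite{NCT}.

\begin{definition}[TiOT]
For $w\in[0,1]$, let $d_{p,w}((x,t),(y,s))=(w\|x-y\|_p^p+(1-w)|t-s|^p)^{1/p}$. For $\alpha,\beta\in P_p(\R^{d+1})$, set
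\[
\W_{p,w}(\alpha,\beta)=\Big(\inf_{\pi\in\Pi(\alpha,\beta)}\int d_{p,w}^p\,d\pi\Big)^{1/p},
\qquad
\D_p(\alpha,\beta)=\max_{w\in[0,1]}\W_{p,w}(\alpha,\beta).
\]
\end{definition}

\subsection{The TiOT metric space}
Like \cite{NCT}, we use the textbook fact that the $p$-Wasserstein distance built on any norm of $\R^{d+1}$ is a metric on $P_p(\R^{d+1})$ \cite[Chapter~6]{Villani}. (For the triangle inequality, draw the middle point first, draw the two outer points from their conditional laws, and apply Minkowski's inequality. Measures at distance zero agree on Lipschitz functions and so coincide.)

\begin{theorem}[metric property]
\label{thm:metric}
The maximum defining $\D_p$ is attained, $\D_p$ is a metric on $P_p(\R^{d+1})$, and $2^{-1/p}\W_p\le\D_p\le\W_p$.
\end{theorem}
\begin{proof}
The map $w\mapsto\W_{p,w}(\alpha,\beta)^p$ is an infimum of nonnegative affine functions whose slopes are bounded in terms of the $p$-th moments of $\alpha$ and $\beta$. It is therefore continuous on $[0,1]$, so its maximum is attained and equals its supremum over $(0,1)$. For $0<w<1$, the distance $d_{p,w}$ comes from a norm. Hence $\D_p$ is a finite-valued supremum of metrics, and so is a metric. The lower bound is the choice $w=1/2$, and the upper bound holds because $w\le1$ and $1-w\le1$.
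\end{proof}

In particular, $\D_p$ and $\W_p$ have the same convergent sequences, Cauchy sequences and dense sets. This is how the topological statements of \cite[Section~2.1]{NCT} are inherited from $\W_p$.

\subsection{Entropic regularized TiOT}
From now on, $\alpha=\sum_{i=1}^m a_i\delta_{(x_i,t_i)}$ and $\beta=\sum_{j=1}^n b_j\delta_{(y_j,s_j)}$, where $a$ and $b$ are probability vectors with positive entries. The cost matrix $C(w)$ has entries
\[
c_{ij}(w)=w\|x_i-y_j\|_p^p+(1-w)|t_i-s_j|^p .
\]
Put $\tilde C=C(1)-C(0)$, $R=\max_{w\in[0,1]}\|C(w)\|_\infty$ and $\tilde R=\|\tilde C\|_\infty$. The number $R$ is denoted $\|C\|_\infty$ in \cite{NCT}. For $w\in[0,1]$ we have $0\le c_{ij}(w)\le R$, and hence $\tilde R\le R$.

\begin{definition}[eTiOT]
Let $H(\pi)=\sum_{i,j}\pi_{ij}\log\frac{\pi_{ij}}{a_ib_j}$. For $\eps>0$, the eTiOT problem is
\begin{equation}
\max_{w\in[0,1]}\ \min_{\pi\in\Pi(\alpha,\beta)}\ \langle C(w),\pi\rangle+\eps H(\pi).
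\label{eq:etiot}
\end{equation}
A solution is a maximizing $w$ together with a minimizing $\pi$ for that $w$. The case $\eps=0$ is the discrete TiOT problem.
\end{definition}

\begin{theorem}[limits in $\eps$]
Let $(w_k,\pi_k)$ solve \eqref{eq:etiot} with $\eps=\eps_k>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\eps_k\to0$, the sequence has a cluster point, and every cluster point solves TiOT.
\item If $\eps_k\to\infty$, then $\pi_k\to ab^\top$.
\end{enumerate}
\end{theorem}
\begin{proof}
On the compact set $\Pi(\alpha,\beta)$, the function $H$ is continuous, nonnegative, and zero only at $ab^\top$. Thus, for all $w\in[0,1]$ and $\pi\in\Pi(\alpha,\beta)$,
\[
\min_{\pi'\in\Pi(\alpha,\beta)}\langle C(w),\pi'\rangle
\le\langle C(w_k),\pi_k\rangle+\eps_kH(\pi_k)
\le\langle C(w_k),\pi\rangle+\eps_kH(\pi).
\]
For (i), pass to the limit along any convergent subsequence, of which there is at least one by compactness. The entropy terms vanish, and the two inequalities say that the limit solves TiOT. For (ii), the choice $\pi=ab^\top$ gives $H(\pi_k)\le R/\eps_k$, so $ab^\top$ is the only cluster point of $(\pi_k)$.
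\end{proof}

\section{Block coordinate descent for eTiOT}
\label{sec:bcd}
For $\xi=(u,v,w)\in\R^m\times\R^n\times\R$, define
\[
\pi_{ij}(\xi)=a_ib_j\,e^{(u_i+v_j-c_{ij}(w))/\eps},\qquad Z(\xi)=\sum_{i,j}\pi_{ij}(\xi).
\]
With $\R^m_a=\{u\in\R^m:a^\top u=0\}$, the dual form of eTiOT studied in \cite{NCT} is
\begin{equation}
F^*=\inf_{\xi\in\R^m_a\times\R^n\times[0,1]}F(\xi),
\qquad F(\xi)=-a^\top u-b^\top v+\eps\,(Z(\xi)-1).
\label{eq:dual}
\end{equation}
The function $F$ is convex, because the exponents are affine in $\xi$. Its partial gradients are
\[
\nabla_uF=\pi\one-a,\qquad \nabla_vF=\pi^\top\one-b,\qquad \nabla_wF=-\langle\tilde C,\pi\rangle .
\]
In particular, $Z=1$ wherever $\nabla_uF=0$ or $\nabla_vF=0$.

Starting from any $v^0\in\R^n$ and $w^0\in[0,1]$, HBCD generates $\xi^k=(u^k,v^k,w^k)$ by
\begin{equation}
\begin{aligned}
u^{k+1}&=\argmin_{u\in\R^m_a}F(u,v^k,w^k),\\
v^{k+1}&=\argmin_{v\in\R^n}F(u^{k+1},v,w^k),\\
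w^{k+1}&=\operatorname{Proj}_{[0,1]}\big(w^k-\eta\nabla_wF(u^{k+1},v^{k+1},w^k)\big).
\end{aligned}
\label{eq:hbcd}
\end{equation}
Throughout, the stepsize satisfies $\eta>0$ and $\eta\tilde R^2\le\eps$.

Call a feasible point $\xi^*=(u^*,v^*,w^*)$ of \eqref{eq:dual} a \emph{reference point} if $\nabla_uF(\xi^*)=0$ and $\|u^*\|_\infty\le R$. Such points will stand in for a minimizer. The first lemma below is the usual bound on normalized Sinkhorn potentials (compare \cite{Carlier} and \cite[Lemma~3.1]{NCT}). The second is Hoeffding's lemma \cite{Hoeffding} written in terms of $F$. Both are proved from scratch in Appendices~\ref{app:bounds} and~\ref{app:upper}.

\begin{lemma}[bounded potentials]
\label{lem:bounds}
For $k\ge1$, we have $\|u^k\|_\infty\le R$ and $\|v^k\|_\infty\le2R$. Moreover, $F^*$ is the infimum of $F$ over the reference points.
\end{lemma}

\begin{lemma}[quadratic upper bound]
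\label{lem:upper}
Let $\xi=(u,v,w)$ satisfy $Z(\xi)=1$. For all $h\in\R^m_a$ and $r\in\R$,
\begin{align*}
\min_{\lambda\in\R}F(u+h,v+\lambda\one,w+r)-F(\xi)
&=\eps\log Z(u+h,v,w+r)\\
&\le\langle\nabla_uF(\xi),h\rangle+\frac{3\|h\|_\infty^2}{2\eps}+\nabla_wF(\xi)\,r+\frac{3r^2}{4\eta}.
\end{align*}
\end{lemma}

\begin{theorem}[sublinear rate]
\label{thm:rate}
Let $\eta>0$ satisfy $\eta\tilde R^2\le\eps$. For every $k\ge1$, the iterates \eqref{eq:hbcd} satisfy
\[
F(\xi^k)-F^*\le\frac{4M}{k},\qquad\text{where } M=\frac{6R^2}{\eps}+\frac1\eta .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bounds}, it suffices to bound $F(\xi^k)-F(\xi^*)$ for an arbitrary reference point $\xi^*$. We work at the point $\bar\xi^k=(u^k,v^k,w^{k-1})$ reached just before the gradient step, where $\nabla_vF=0$ and $Z=1$. For $k\ge1$, put
\[
\delta_k=F(\bar\xi^k)-F(\xi^*),\qquad g=\nabla_wF(\bar\xi^k),\qquad r=w^k-w^{k-1},\qquad q=gr+\frac{3r^2}{4\eta}.
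\]

\textbf{Step 1: the comparison.}
Let $\theta\in[0,1]$, $h=\theta(u^*-u^k)$ and $\sigma=\theta(w^*-w^{k-1})$. Then $h\in\R^m_a$, $\|h\|_\infty\le2R\theta$ and $|\sigma|\le\theta$. Since $w^{k-1}+\sigma\in[0,1]$, the projection defining $w^k$ gives $(\eta g+r)(\sigma-r)\ge0$. Together with $r\sigma-r^2/4\le\sigma^2$, this yields
\begin{equation}
q\le g\sigma+\frac{r\sigma-r^2/4}{\eta}\le\theta g\,(w^*-w^{k-1})+\frac{\theta^2}{\eta}.
\label{eq:q}
\end{equation}
On $\R^m_a$, the function $F(\cdot,v^k+\lambda\one,w^k)$ is a constant plus a positive multiple of $Z(\cdot,v^k,w^k)$. So $u^{k+1}$ minimizes it for every $\lambda$, and the optimality of $v^{k+1}$ gives
\[
F(\bar\xi^{k+1})\le F(u^{k+1},v^k+\lambda\one,w^k)\le F(u^k+h,v^k+\lambda\one,w^k).
\]
Minimize over $\lambda$ and apply Lemma~\ref{lem:upper} at $\bar\xi^k$. Then use \eqref{eq:q} with $\nabla_vF(\bar\xi^k)=0$, and finally convexity:
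\begin{equation}
\begin{aligned}
\delta_{k+1}-\delta_k
&\le\langle\nabla_uF(\bar\xi^k),h\rangle+6R^2\theta^2/\eps+q\\
&\le\theta\,\langle\nabla F(\bar\xi^k),\xi^*-\bar\xi^k\rangle+M\theta^2
\ \le\ -\theta\delta_k+M\theta^2 .
\end{aligned}
\label{eq:recursion}
\end{equation}

\textbf{Step 2: the case $k\ge2$.}
With $\theta=2/(k+1)$, inequality \eqref{eq:recursion} implies
\[
k(k+1)\,\delta_{k+1}\le(k-1)k\,\delta_k+4M\qquad(k\ge1).
\]
Summing gives $\delta_k\le4M/k$ for $k\ge2$. Next, \eqref{eq:q} with $\theta=0$ shows that $q\le0$, and Lemma~\ref{lem:upper} with $h=0$ shows that $\eps\log Z(\xi^k)\le q$. Hence, for every $k\ge1$,
\begin{equation}
F(\xi^k)-F(\bar\xi^k)=\eps\,(Z(\xi^k)-1)\le\eps\,(e^{q/\eps}-1)\le0 .
\label{eq:last}
\end{equation}
This proves the theorem for $k\ge2$.

\textbf{Step 3: the case $k=1$.}
We have $-R\le q\le0$, because $|g|\le\tilde R$ and $|r|\le1$. Use \eqref{eq:last} with $e^x-1\le x+x^2/2$ for $x\le0$, and then \eqref{eq:q} with $\theta=1$:
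\[
F(\xi^1)\le F(\bar\xi^1)+q+\frac{R^2}{2\eps}\le F(\bar\xi^1)+g\,(w^*-w^0)+M .
\]
Convexity at $\bar\xi^1$, where $\nabla_vF=0$, and Lemma~\ref{lem:upper} at $\xi^*$, where $\nabla_uF=0$, give
\[
F(\bar\xi^1)+g\,(w^*-w^0)\le\min_{\lambda\in\R}F(u^1,v^*+\lambda\one,w^*)\le F(\xi^*)+\frac{6R^2}{\eps}.
\]
Therefore $F(\xi^1)-F(\xi^*)\le2M$.
\end{proof}

We now recover the two convergence theorems of \cite{NCT} in their original form.

\begin{corollary}[Theorems 3.4 and 3.6 of \cite{NCT}]
\label{cor:original}
The solution set of \eqref{eq:dual} is nonempty, and the distance from $\xi^k$ to it tends to zero. If $\eta=(\eps/\tilde R^2)e^{-6R/\eps}$, then for every $k\ge1$,
\[
F(\xi^k)-F^*\le\frac{28R^2e^{6R/\eps}}{\eps k}\le\frac{\rho_1\rho_2}{k},
\]
where $\rho_1=(192m+216n+24)\frac{R^2}{\eps}e^{18R/\eps}$ and $\rho_2=\max\{4/\rho_1-2,\ F(\xi^1)-F^*,\ 2\}$.
\end{corollary}
\begin{proof}
The iterates are bounded by Lemma~\ref{lem:bounds}. Every cluster point is feasible, and it is optimal by Theorem~\ref{thm:rate} and the continuity of $F$. This proves the first claim. For the stated stepsize, $\tilde R\le R$ gives $M\le7(R^2/\eps)e^{6R/\eps}$. Finally, $28(R^2/\eps)e^{6R/\eps}\le\rho_1$ and $\rho_2\ge2$.
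\end{proof}

\begin{remark}
The exponential factor in Corollary~\ref{cor:original} comes only from the small stepsize. With $\eta=\eps/\tilde R^2$, Theorem~\ref{thm:rate} gives $F(\xi^k)-F^*\le28R^2/(\eps k)$ for all $m$, $n$, $a$, $b$ and $\eps>0$, from any starting point.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}
The $O(1/k)$ rate of HBCD follows from one comparison. Just before the gradient step, the current plan is a probability distribution, so Hoeffding's lemma bounds the objective at a trial point, and the next two Sinkhorn updates do at least as well as that point. This gives the convergence theorems of \cite{NCT} without the general theory of block methods, for larger stepsizes, and with a constant independent of the lengths of the series.

\begin{thebibliography}{99}

\bibitem{BT} A.~Beck and L.~Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM J. Optim.}, 23, 2013.

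\bibitem{BLS} G.~Bifronte, A.~Ley, and M.~Sylvestre. On the linear convergence of SISTA for entropic martingale optimal transport. arXiv:2610.26504, 2026.

\bibitem{Carlier} G.~Carlier. On the linear convergence of the multimarginal Sinkhorn algorithm. \emph{SIAM J. Optim.}, 32, 2022.

\bibitem{SISTA} G.~Carlier, A.~Dupuy, A.~Galichon, and Y.~Sun. SISTA: learning optimal transport costs under sparsity constraints. arXiv:2009.08564, 2020.

\bibitem{Cuturi} M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. In \emph{NIPS}, 2013.

\bibitem{DGK} P.~Dvurechensky, A.~Gasnikov, and A.~Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. In \emph{ICML}, 2018.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

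\bibitem{HWRL} M.~Hong, X.~Wang, M.~Razaviyayn, and Z.-Q.~Luo. Iteration complexity analysis of block coordinate descent methods. \emph{Math. Program.}, 163, 2017.

\bibitem{HML} M.~Huang, S.~Ma, and L.~Lai. On the convergence of projected alternating maximization for equitable and optimal transport. arXiv:2109.15030, 2021.

\bibitem{Jaggi} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem{Nesterov} Yu.~Nesterov. Gradient methods for minimizing composite functions. \emph{Math. Program.}, 140, 2013.

\bibitem{NCT} T.~P.~D.~Nguyen, H.~T.~M.~Chu, and K.-C.~Toh. Time-integrated optimal transport: a robust minimax framework. arXiv:2512.21986, 2025.

\bibitem{PC} F.-P.~Paty and M.~Cuturi. Subspace robust Wasserstein distances. arXiv:1901.08949, 2019.

\bibitem{FROT} M.~Petrovich, C.~Liang, R.~Sato, Y.~Liu, Y.-H.~H.~Tsai, L.~Zhu, Y.~Yang, R.~Salakhutdinov, and M.~Yamada. Feature robust optimal transport for high-dimensional data. arXiv:2005.12123, 2020.

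\bibitem{Peyre} G.~Peyr\'e. Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372, 2026.

\bibitem{RHL} M.~Razaviyayn, M.~Hong, and Z.-Q.~Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. \emph{SIAM J. Optim.}, 23, 2013.

\bibitem{Scetbon} M.~Scetbon, L.~Meunier, J.~Atif, and M.~Cuturi. Equitable and optimal transport with multiple agents. In \emph{AISTATS}, 2021.

\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:bounds}}
\label{app:bounds}
Given $v\in\R^n$ and $w\in[0,1]$, set
\[
U_i=-\eps\log\sum_j b_j\,e^{(v_j-c_{ij}(w))/\eps},\qquad \mu=a^\top U .
\]
Then $\nabla_uF(U,v,w)=0$. Since $0\le c_{ij}(w)\le R$, any two entries of $U$ differ by at most $R$, so $\|U-\mu\one\|_\infty\le R$.

The gradient $\nabla_uF(U-\mu\one,v,w)$ is a multiple of $a$, so $U-\mu\one$ is the minimizer of the strictly convex function $F(\cdot,v,w)$ on $\R^m_a$. This gives $\|u^k\|_\infty\le R$. The formula $v^k_j=-\eps\log\sum_i a_ie^{(u^k_i-c_{ij}(w^{k-1}))/\eps}$ then gives $\|v^k\|_\infty\le2R$.

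Moving a constant from $u$ to $v$ changes neither $\pi$ nor $F$. Hence $(U-\mu\one,v+\mu\one,w)$ is a reference point, and its value $F(U,v,w)$ is at most $F(u,v,w)$ for every $u$. \qed

\section{Proof of Lemma~\ref{lem:upper}}
\label{app:upper}
Write $Z'=Z(u+h,v,w+r)$. Since $a^\top h=0$ and $Z(\xi)=1$,
\[
F(u+h,v+\lambda\one,w+r)-F(\xi)=-\lambda+\eps\,(e^{\lambda/\eps}Z'-1).
\]
The minimum is attained at $\lambda=-\eps\log Z'$ and equals $\eps\log Z'$.

Let $X$ take the value $(h_i-r\tilde C_{ij})/\eps$ with probability $\pi_{ij}(\xi)$. Then
\[
Z'=\E e^X,\qquad \eps\,\E X=\langle\nabla_uF(\xi),h\rangle+\nabla_wF(\xi)\,r,\qquad |X|\le B:=\frac{\|h\|_\infty+\tilde R|r|}{\eps}.
\]
The second derivative of $\tau\mapsto\log\E e^{\tau X}$ is the variance of $X$ under a reweighted probability, so it is at most $B^2$. Taylor's formula gives $\log Z'\le\E X+B^2/2$. Finally, $(x+y)^2\le3x^2+\frac32y^2$ and $\eta\tilde R^2\le\eps$ give
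\[
\frac{\eps B^2}{2}\le\frac{3\|h\|_\infty^2}{2\eps}+\frac{3r^2}{4\eta},
\]
which proves the inequality. \qed

\end{document}
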